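# A Polynomial-Time Approximation Scheme for Wireless Scheduling in Distributed Networked Control with Bounded Load and a Fixed Number of Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the joint design of estimation, control and uplink–downlink scheduling for $N$ heterogeneous linear plants that share $M$ lossy frequency channels with link-dependent success probabilities. The scheduler observes acknowledgments, and the objective is the long-run average quadratic cost. We prove that, for every fixed $M$ and $\varepsilon>0$, a design within a factor $1+\varepsilon$ of the optimum can be computed in time polynomial in $N$. The result assumes bounded plant dimension and conditioning, bounded total instability per frequency, and a uniform stability margin on the best frequency of each link. The dependence on $1/\varepsilon$ is triply exponential. When $M$ is part of the input, approximating the optimal cost within some constant factor is NP-hard, even for identical scalar plants. The guarantee is recovered for arbitrary $M$ if all frequencies meet the margin and no single plant is too costly or too unstable. The scheme also covers one-hop remote estimation and weighted age-of-information minimization.

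## I. Introduction

A wireless networked control system (WNCS) may close many feedback loops over a few frequency channels. Each loop needs an uplink from its sensor to the controller and a downlink from the controller to its actuator. Both links lose packets, so the scheduler must keep deciding which link to serve on which frequency.

Pang *et al.* [1] formulated this problem for $N$ plants and $M$ frequencies with spatial diversity, meaning that the success probability depends on both the link and the frequency. They gave a sufficient stabilizability condition and a Markov decision process (MDP) whose state space is exponential in $N$. They then applied deep reinforcement learning, as was done for sensor scheduling in [2]. These methods do not bound the distance to the optimum. The single-plant case is treated in [3], and exact stability conditions for a related one-hop model are given in [4].

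Existing performance guarantees are mainly of three kinds. First, policies based on Whittle's relaxation [5] can be asymptotically optimal when the number of channels grows in proportion to $N$ [6]–[8]. Second, for a linear age cost over one unreliable channel, a randomized policy is within a factor two of the optimum [9]. Third, polynomial-time approximation schemes exist for data broadcast [10] and recharging bandits [11], where every service succeeds. A recent multichannel result [12] proves optimality for an approximation of the age, in the absence of spatial diversity. We know of no approximation scheme that allows packet losses, even for one hop, one channel and a linear cost.

This paper shows that the exponential growth in $N$ can be avoided at an arbitrarily small loss. The contributions are as follows.

- For fixed $M$, we give a polynomial-time approximation scheme for the joint estimator, controller and scheduler design (Theorem 1). It requires bounded dimension, conditioning and load, and a uniform stability margin (Assumption 1). The plants may all differ, and their cost weights may have any relative size. Only a bounded number of plants are scheduled through a joint MDP.
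- We obtain the same guarantee for arbitrary $M$ when all success probabilities meet the margin and each plant has a small cost share and a small growth rate (Theorem 2).
- We prove that, for unrestricted $M$, approximating the optimal cost within some constant factor is NP-hard (Theorem 3).

The division of the plants into three classes follows an idea of Kenyon, Schabanel and Young [10]; see also [11]. Packet losses and unstable dynamics create two further difficulties. A good schedule must react to acknowledgments, and rare long delays can make its expected cost infinite. We address the first by coupling a bounded-size MDP to a linear program (LP) for the remaining plants. We address the second by periodically interrupting the schedule to refresh one plant, which reduces the problem to one with bounded costs.

*Notations:* $\rho(\mathbf A)$ is the spectral radius of $\mathbf A$, $\|\cdot\|$ is the Frobenius norm, and $x^+=\max\{x,0\}$. The letter $c$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on the constants in Assumption 1, and not on $N$ or $M$.

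## II. Distributed WNCS with Shared Frequencies

### A. Plant Dynamics and Smart Sensors

We use the plant and channel model of [1]. Plant $i\in\{1,\dots,N\}$ obeys

$$
\mathbf x_{i,k+1}=\mathbf A_i\mathbf x_{i,k}+\mathbf B_i\mathbf u_{i,k}+\mathbf w_{i,k},\qquad \mathbf y_{i,k}=\mathbf C_i\mathbf x_{i,k}+\mathbf v_{i,k}.
$$

The initial states and noises are independent and Gaussian. The noises have zero mean and covariances $\mathbf Q_i^w\neq\mathbf 0$ and $\mathbf Q_i^v\succ\mathbf 0$. Each pair $(\mathbf A_i,\mathbf B_i)$ is stabilizable. Sensor $i$ runs a Kalman filter in steady state, with estimate $\mathbf x^s_{i,k}$ and posterior error covariance $\hat{\mathbf P}_i$. The controller and actuator $i$ know $\mathbf x^s_{i,0}$.

### B. Communication Scheduler

In each slot $k\ge1$, a frequency carries at most one link, and a link uses at most one frequency. On frequency $m$, the uplink and downlink of plant $i$ succeed with probabilities $\xi^s_{m,i}$ and $\xi^c_{m,i}$. Outcomes are independent across links and slots, and independent of the plants.

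A *scheduler* $\pi$ chooses each allocation from past allocations, past acknowledgments and its own randomness. As in [1], it does not use measurement values.

Let $r$ be the latest slot in which the uplink of plant $i$ succeeded and was followed by a downlink success in $(r,k]$. Set $r=0$ if there is no such slot. The *age* at actuator $i$ is

$$
\Delta_{i,k}=k-r. \tag{1}
$$

Additional successes can only reduce the age. A *delivery* is a slot in which $r$ increases.

By the *long-run rates* of a scheduler we mean limits of expected time averages, taken along a subsequence of horizons on which they all converge. Let $r_i$ be the delivery rate of plant $i$, and let $z^s_{m,i},z^c_{m,i}$ be its attempt rates on frequency $m$. Distinct deliveries use distinct successes on both links, and a delivered measurement has any given age at most once. Hence

$$
r_i\le\sum_m\xi^s_{m,i}z^s_{m,i},\qquad r_i\le\sum_m\xi^c_{m,i}z^c_{m,i}, \tag{2}
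$$

$$
\sum_i r_i\le M,\qquad \operatorname{rate}\{\Delta_{i,k}=t\}\le r_i\quad(t\ge1). \tag{3}
$$

### C. Estimation and Control

An uplink packet may be any function of the plant's measurements so far. A downlink packet may be any function of that plant's uplink packets received in earlier slots. The input may be any function of the downlink packets received so far. All these functions may also use the network history. This class includes the deadbeat design of [1].

For $\mathbf S^x_i,\mathbf S^u_i\succ\mathbf 0$, the objective is

$$
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\sum_{i=1}^N\mathbb E\big[\mathbf x_{i,k}^\top\mathbf S^x_i\mathbf x_{i,k}+\mathbf u_{i,k}^\top\mathbf S^u_i\mathbf u_{i,k}\big]. \tag{4}
$$

This is the quantity compared in the experiments of [1]. We do not treat the discounted cost used there for training.

Let $\mathbf\Pi_i$ be the stabilizing solution of the control Riccati equation, and define

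$$
\mathbf R_i=\mathbf S^u_i+\mathbf B_i^\top\mathbf\Pi_i\mathbf B_i,\qquad \mathbf K_i=-\mathbf R_i^{-1}\mathbf B_i^\top\mathbf\Pi_i\mathbf A_i,\qquad \mathbf\Gamma_i=\mathbf K_i^\top\mathbf R_i\mathbf K_i,
$$

$$
\mathbf\Sigma_i(t)=\mathbf A_i^t\hat{\mathbf P}_i(\mathbf A_i^t)^\top+\sum_{j=0}^{t-1}\mathbf A_i^j\mathbf Q_i^w(\mathbf A_i^j)^\top,
$$

$$
f_i(t)=\operatorname{Tr}(\mathbf\Pi_i\mathbf Q^w_i)+\operatorname{Tr}(\mathbf\Gamma_i\mathbf\Sigma_i(t)).
$$

The following separation property is of a standard type [13].

**Proposition 1.** For every scheduler $\pi$, the minimum of (4) over packet contents and control laws is

$$
J(\pi)=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\sum_{i=1}^N\mathbb E f_i(\Delta_{i,k}).
$$

*Proof.* Omit the index $i$. By completing the square, the expected stage cost equals

$$
\operatorname{Tr}(\mathbf\Pi\mathbf Q^w)+\mathbb E\|\mathbf R^{1/2}(\mathbf u_k-\mathbf K\mathbf x_k)\|^2+\mathbb E[\mathbf x_k^\top\mathbf\Pi\mathbf x_k-\mathbf x_{k+1}^\top\mathbf\Pi\mathbf x_{k+1}].
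$$

Condition on the whole network history, which is independent of the plant noises. All inputs up to time $k$ are then functions of the measurements up to time $k-\Delta_k$. Given those measurements, $\mathbf x_k$ has covariance $\mathbf\Sigma(\Delta_k)$. The first two terms therefore sum to at least $\mathbb Ef(\Delta_k)$.

The last term telescopes. If (4) is finite, then $\mathbf S^x\succ\mathbf 0$ implies that some horizon in $[K,K+\sqrt K]$ has a total terminal term of order $O(\sqrt K)$. Summing up to that horizon proves the lower bound.

For equality, the sensor sends $\mathbf x^s_k$. The controller propagates its latest estimate through the plant model and sends the result. The actuator does the same propagation between receptions, obtaining $\check{\mathbf x}_k$, and applies $\mathbf u_k=\mathbf K\check{\mathbf x}_k$. All nodes can reconstruct past inputs from the acknowledgments. The error $\mathbf x_k-\check{\mathbf x}_k$ then has zero conditional mean and covariance $\mathbf\Sigma(\Delta_k)$. ∎

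Thus $J^*=\inf_\pi J(\pi)$ is the optimal cost of the joint design, and it remains to choose the scheduler.

## III. Approximability Conditions

Write $a_i=\ln\max\{1,\rho(\mathbf A_i)\}$.

**Assumption 1.** There are constants $n$, $\chi$, $\Lambda$, $\bar\rho\ge1$ and $\underline\xi\in(0,1)$ with the following properties.

1. *Dimension and conditioning.* Every plant has state dimension at most $n$, and $f_i(n)\le\chi f_i(1)$.
2. *Stability margin.* Every link has some frequency with success probability at least $\underline\xi$, every plant has $\rho(\mathbf A_i)\le\bar\rho$, and $\bar\rho^2(1-\underline\xi)<1$.
3. *Load.* $\sum_i a_i\le\Lambda M$.

**Remark 1.** Condition 1 holds automatically for scalar plants and is unchanged when a plant's cost is rescaled. Without spatial diversity, condition 2 is the necessary and sufficient stabilizability condition of [1, Theorem 1(b)], with a fixed margin. Condition 3 excludes overload. Indeed, if $\sum_i a_i=\Lambda M>0$, then (3) shows that some plant has $\rho(\mathbf A_i)^{2\Delta_{i,k}}\ge e^\Lambda$ at least half of the time. The random instances of [1] have $n=2$, $\bar\rho=1.1$, $\underline\xi=0.5$ and $\Lambda<0.13$.

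We treat the Riccati solutions as input. Complexity is measured by arithmetic operations and by the number and size of the LPs solved.

**Theorem 1 (Fixed number of frequencies).** Fix $M$, $\varepsilon\in(0,1)$ and the constants in Assumption 1. There are a number $F$, depending only on these quantities, and an algorithm with the following properties. On every instance satisfying Assumption 1, it returns a randomized scheduler $\hat\pi$ and a number $V$ such that

$$
J(\hat\pi)\le(1+\varepsilon)J^*,\qquad |V-J^*|\le\varepsilon J^*.
$$

It solves at most $F$ LPs, each with at most $FN^2$ variables and constraints. Its remaining work, and the work of $\hat\pi$ per slot, are at most $F\cdot\operatorname{poly}(N)$.

**Theorem 2 (Many frequencies and small plants).** Fix $\varepsilon\in(0,1)$ and the constants in Assumption 1. There are $\delta>0$ and $F$, independent of both $N$ and $M$, such that the conclusions of Theorem 1 hold whenever Assumption 1 is satisfied, all success probabilities are at least $\underline\xi$, and

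$$
a_i\le\delta,\qquad f_i(1)\le\frac{\delta}{M}\sum_{j=1}^Nf_j(1)\qquad\text{for all }i. \tag{5}
$$

These theorems are proved in Sections IV and V. The next result shows that some restriction of this kind is needed.

**Theorem 3 (Hardness).** There is $\varepsilon_0>0$ such that, when $M$ is part of the input, it is NP-hard to compute $V$ with $|V-J^*|\le\varepsilon_0J^*$. This holds for identical scalar plants with $\mathbf A_i=1$, $N=3M/2$ and success probabilities in $\{1/2,1\}$.

*Proof.* We use the gap form of edge coloring [14], which results from applying Holyer's reduction [15] to bounded-occurrence gap-3SAT. For some $\gamma>0$, it is NP-hard to distinguish cubic graphs that are 3-edge-colorable from those in which every proper partial 3-edge-coloring leaves at least a fraction $\gamma$ of the edges uncolored.

*Construction.* Take $\mathbf A=\mathbf B=\mathbf C=\mathbf Q^w=\mathbf S^x=1$ and $\mathbf Q^v=\mathbf S^u=2$. Then $\mathbf\Pi=2$, $\mathbf\Gamma=\hat{\mathbf P}=1$ and $f(t)=t+3$. Write $u\to v$ for a plant whose uplink is perfect on frequency $u$ and whose downlink is perfect on frequency $v$. All its other success probabilities are $1/2$.

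Given a cubic graph with edge set $E$, create one frequency per vertex. For each edge $uv$, create two more frequencies $p,p'$ and four plants

$$
u\to p,\qquad p\to p',\qquad p\to p',\qquad p'\to v.
$$

Then $N=4|E|=3M/2$. Assumption 1 holds with $n=\chi=\bar\rho=1$, $\underline\xi=1/2$ and $\Lambda=0$.

*Colorable graphs.* If $uv$ has color $j\in\mathbb Z_3$, schedule its four uplinks in the slots congruent to $j,j,j+2,j+2$. Schedule each downlink one slot later. Frequencies $p$ and $p'$ each carry three distinct residues, while $u$ and $v$ both carry residue $j$. The schedule is feasible, and each age cycles through $1,2,3$. Hence $J^*\le5N$.

*Recovering a coloring.* Suppose that $J(\pi)\le(5+\eta)N$ with $\eta>0$. Let $r$ be the delivery rate and $\nu_t$ the rate of age $t$, both averaged over the plants. Let $s$ be the total rate of successes on imperfect frequencies. The total failure rate is also $s$, so $2Nr\le M-s$. In particular, $\nu_t\le r\le1/3$.

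The mean age is at least

$$
4-3\nu_1-2\nu_2-\nu_3=2+\sum_{t=1}^3(4-t)\big(\tfrac13-\nu_t\big).
$$

It follows that $\nu_1,\nu_3,r\ge1/3-\eta$ and $s\le2N\eta$.

Call a delivery *good* if its measurement is in use at ages $1$, $2$ and $3$. Good deliveries have average rate at least $\nu_1+\nu_3-r\ge1/3-2\eta$. Those of one plant are at least three slots apart, and each immediately follows an uplink success.

Call a plant *regular at $k$* if both $\{k,k+1,k+2\}$ and $\{k+1,k+2,k+3\}$ contain a good delivery, and the first window contains no success of that plant on an imperfect frequency. The average fraction of irregular plants is at most $6\eta+6\eta+6\eta$. For some slot $k$ and some realization, it is therefore at most $19\eta$.

Within $\{k,k+1,k+2\}$, a regular plant uses its perfect uplink frequency at some residue $j$ and its perfect downlink frequency at residue $j+1$. Suppose all four plants of an edge $uv$ are regular, and $u\to p$ has uplink residue $j$. The two middle plants must then have uplink residues $j$ and $j+2$. This forces $p'\to v$ to have uplink residue $j+2$, so the edge uses residue $j$ on both $u$ and $v$.

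Giving each such edge the color $j$ produces a proper partial coloring with at most $76\eta|E|$ uncolored edges. Graphs of the second kind thus have $J^*\ge(5+\gamma/77)N$. ∎

## IV. Cost Analysis and LP Design

Fix constants $b,b'$ such that

$$
2\ln\bar\rho<b<b'<-\ln(1-\underline\xi).
$$

### A. Growth of the Cost

**Lemma 1.** Each $f_i$ is positive and nondecreasing. There is a constant $c_0\ge1$ such that, for all integers $t\ge1$ and $z\ge0$,

$$
f_i(t+z)\le c_0e^{bz}f_i(t), \tag{6}
$$

$$
f_i(t+z)\le e^{c_0z(1/t+a_i)}f_i(t). \tag{7}
$$

*Proof.* Omit $i$. The matrix $\mathbf D=\mathbf A\hat{\mathbf P}\mathbf A^\top+\mathbf Q^w-\hat{\mathbf P}$ is the difference between the prior and posterior covariances, so $\mathbf D\succeq\mathbf 0$. With $\mathbf Y_t=\mathbf\Gamma^{1/2}\mathbf A^t\mathbf D^{1/2}$,

$$
f(t)=f(0)+\sum_{j<t}\|\mathbf Y_j\|^2,\qquad f(0)>0.
$$

By the Cayley–Hamilton theorem, $\mathbf Y_t$ satisfies a scalar recurrence of order $n$. Its companion matrix has bounded entries and spectral radius at most $\bar\rho$. By Schur triangularization, the $z$th power of that matrix has norm at most $c(1+z)^{n-1}\bar\rho^z$. Hence, for $t\ge n$,

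$$
\|\mathbf Y_{t+z}\|^2\le ce^{bz}\sum_{l=1}^n\|\mathbf Y_{t-l}\|^2\le ce^{bz}f(t).
$$

Summation gives (6) for $t\ge n$. For $t<n$, use $f(t+z)\le f(n+z)$ and $f(n)\le\chi f(t)$.

For (7), it suffices to show that $\|\mathbf Y_t\|^2\le c(1/t+a)f(t)$. Put $U=\lfloor\min\{t/n,1/a\}\rfloor$. If $U=0$, then $1/t+a>1/n$, and (6) gives the claim.

Otherwise, for each $1\le u\le U$, the matrix $\mathbf A^u$ has spectral radius at most $e$. Its characteristic polynomial therefore has bounded coefficients, and

$$
\|\mathbf Y_t\|^2\le c\sum_{l=1}^n\|\mathbf Y_{t-lu}\|^2.
$$

Summing over $u$ yields $U\|\mathbf Y_t\|^2\le cnf(t)$. Finally, $1/U\le2\max\{n/t,a\}$. ∎

A *refresh* of a plant repeats its uplink until success and then repeats its downlink until success. It uses frequencies with success probability at least $\underline\xi$. If the plants are refreshed cyclically, an age above $t$ requires at most $2N$ successes in $t$ slots. For a given instance this has probability $O(t^{2N}(1-\underline\xi)^t)$, so (6) implies $J^*<\infty$.

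### B. Time Scales

We next assign to each plant a time scale $h_i$. Put $\sigma=4+\Lambda$.

**Lemma 2.** One can compute in polynomial time integers $h_i\in[1,N]$ such that

$$
\sum_i\frac1{h_i}\le\sigma M,\qquad a_ih_i\le1+\ln\bar\rho, \tag{8}
$$

$$
f_i(h_i)\le\frac{J^*}{Mh_i}\ \text{ if }h_i>1,\qquad \sum_if_i(h_i)\le(\sigma+1)J^*. \tag{9}
$$

*Proof.* Let $t_i(\zeta)$ be the largest $t\in\{1,\dots,N\}$ with $tf_i(t)\le\zeta$, or $1$ if there is none. If $t_i=t_i(\zeta)<N$, then $f_i(t_i+1)>\zeta/(2t_i)$. By (3), the age exceeds $t_i$ at rate at least $1-r_it_i$. Every scheduler therefore satisfies

$$
J(\pi)\ge\frac\zeta2\sum_{i:\,t_i<N}\Big(\frac1{t_i}-r_i\Big).
$$

Consequently, $\sum_i1/t_i(\zeta)\le1+M+2J^*/\zeta$. This is at most $4M$ when $\zeta=J^*/M$.

Choose the least $\zeta\ge\sum_if_i(1)/M$ for which $\sum_i1/t_i(\zeta)\le4M$. It is found by checking this lower limit and the $N^2$ values $tf_i(t)$. Since $\sum_if_i(1)\le J^*$, we have $\zeta\le J^*/M$. Set

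$$
h_i=\min\{t_i(\zeta),\lceil1/a_i\rceil\},
$$

where $1/0=\infty$. The bounds $1/h_i\le1/t_i+a_i$ and $a_ih_i\le1+a_i$ give (8). If $h_i>1$, then $h_if_i(h_i)\le\zeta$. The plants with $h_i=1$ contribute at most $J^*$ to $\sum_if_i(h_i)$. This proves (9). ∎

### C. Plant Classes and Truncated Costs

Let $L$ be a power of two. Let $\kappa$ be the constant supplied by Proposition 4 below, which does not depend on $L$. Define

$$
g_i(t)=\min\big\{e^{\kappa t/(Lh_i)}f_i(t),\ \bar g_i\big\},\qquad \bar g_i=f_i(2Lh_i). \tag{10}
$$

This function is nondecreasing and equals $\bar g_i$ for $t\ge2Lh_i$. The exponential factor will pay for interruptions of the schedule. By (7) and (8),

$$
\bar g_i\le Gf_i(h_i),\qquad G=e^{2c_0(2+\ln\bar\rho)L}. \tag{11}
$$

Put $\lambda=\lceil L^2G\rceil$. The $L$ intervals $(\lambda^{4j},\lambda^{4j+4}]$, $0\le j<L$, are disjoint. By (8), we can choose the least $H=\lambda^{4j}$ for which

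$$
\mathcal I=\{i:H<h_i\le\lambda^4H\}\quad\text{satisfies}\quad\sum_{i\in\mathcal I}\frac1{h_i}\le\frac{\sigma M}{L}. \tag{12}
$$

We call these plants *intermediate*. The *heavy* plants form $\mathcal H=\{i:h_i\le H\}$, and the *light* plants form $\mathcal L=\{i:h_i>\lambda^4H\}$. Note that $|\mathcal H|\le\sigma MH$, regardless of $N$.

Write $J_g(\pi)$ for the long-run average expected value of $\sum_{i\notin\mathcal I}g_i(\Delta_{i,k})$, defined with a limit superior.

### D. Resulting LP

Let the *record* $\omega$ list the successes of the heavy links in the last $2LH$ slots. Apart from an initial transient, it determines the total truncated cost $g_{\mathcal H}(\omega)$ of the heavy plants. Let $\alpha$ denote an allocation of heavy links to frequencies, and let $p(\omega'|\omega,\alpha)$ be the transition probability of the record.

For each light plant, define the convex piecewise-linear function

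$$
\psi_i(r)=g_i(1)+\sum_{t=1}^{2Lh_i-1}\big(g_i(t+1)-g_i(t)\big)(1-rt)^+.
$$

The LP variables are a probability distribution $\mu(\omega,\alpha)$ and nonnegative numbers $r_i,z^s_{m,i},z^c_{m,i}$ for $i\in\mathcal L$. Let $\phi_m$ be the $\mu$-probability that $\alpha$ leaves frequency $m$ free. The program is

$$
\begin{aligned}
V_L=\min\quad&\sum_{\omega,\alpha}\mu(\omega,\alpha)g_{\mathcal H}(\omega)+\sum_{i\in\mathcal L}\psi_i(r_i)\\
\text{s.t.}\quad&\sum_\alpha\mu(\omega',\alpha)=\sum_{\omega,\alpha}\mu(\omega,\alpha)p(\omega'|\omega,\alpha)\quad\text{for all }\omega',\\
&\sum_{i\in\mathcal L}(z^s_{m,i}+z^c_{m,i})\le\phi_m\quad\text{for all }m,\\
&\text{(2) holds for all }i\in\mathcal L.
\end{aligned}\tag{13}
$$

Each positive part is represented by one auxiliary variable.

**Proposition 2.** For every integer $R\ge1$,

$$
\min_{L\in\{2^R,2^{R+1},\dots,2^{2R-1}\}}V_L\le\Big(1+\frac{4\kappa e^{2\kappa}}R\Big)J^*.
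$$

*Proof.* Fix a scheduler $\pi$ and a value of $L$. The long-run rates of $(\omega,\alpha)$, of the attempts and of the deliveries are feasible for (13). By (3), the age of a light plant exceeds $t$ at rate at least $(1-r_it)^+$, so its truncated cost is at least $\psi_i(r_i)$. This applies along every convergent subsequence, and therefore

$$
V_L\le\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\sum_{i=1}^N\mathbb Eg_i(\Delta_{i,k}). \tag{14}
$$

Definition (10) gives

$$
g_i(t)\le f_i(t)\Big(1+\kappa e^{2\kappa}\frac{t}{Lh_i}\mathbf 1\{t<2Lh_i\}\Big).
$$

For fixed $i$ and $t$, the sum of $\frac{t}{Lh_i}\mathbf 1\{t<2Lh_i\}$ over all powers of two $L$ is at most $4$. Summing (14) over the $R$ values of $L$ gives $\sum_LV_L\le(R+4\kappa e^{2\kappa})J(\pi)$. Now take the infimum over $\pi$. ∎

## V. WNCS Scheduling with a Performance Guarantee

We first turn a solution of (13) into a scheduler with a small truncated cost. We then add refreshes to control its true cost.

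### A. Scheduling with Truncated Costs

**Proposition 3.** An optimal solution of (13) yields a scheduler $\pi_L$ with

$$
J_g(\pi_L)\le V_L+\frac{(\sigma+15)J^*}{L}.
$$

*Proof.* Divide time into *epochs* of $2\lambda LH$ slots. A *block* consists of $\lambda^2$ epochs and has length $T=2\lambda^3LH$.

*Step 1: Heavy plants.* At the start of each epoch, independently draw a fictitious record from the marginal of $\mu$. Choose allocations according to $\mu(\alpha|\omega)$, and update the record with the real acknowledgments. A related use of a simulated state appears in [16].

By stationarity, $(\omega,\alpha)$ has law $\mu$ in every slot. After $2LH$ slots the record is the true one. By (9) and (11), the heavy plants therefore exceed their LP cost by at most

$$
\frac1\lambda\sum_{i\in\mathcal H}\bar g_i\le\frac{(\sigma+1)GJ^*}{\lambda}. \tag{15}
$$

Let $\Phi_m$ be the number of slots of a block in which frequency $m$ is left free. It is a sum of $\lambda^2$ independent variables in $[0,T/\lambda^2]$. Its mean is $T\phi_m$, and its standard deviation is at most $T/\lambda$.

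*Step 2: Light plants.* A light plant with $r_i=0$ or $r_i>1/T$ is not served. Every other light plant receives *release times* $(U_i+j)/r_i$, $j\ge0$, where the $U_i$ are independent and uniform on $[0,1)$. A given block contains a release of plant $i$ with probability $Tr_i$, and never more than one.

A release creates an uplink job in the next block and a downlink job in the block after that. The uplink job independently selects frequency $m$ with probability proportional to $\xi^s_{m,i}z^s_{m,i}$. The downlink job does the same with $\xi^c_{m,i}z^c_{m,i}$. A job is discarded if the selected success probability is below $1/\lambda$.

The free slots of each frequency serve its remaining jobs in a fixed order, each until success. Jobs unfinished at the end of their block are also discarded. Each link has at most one job per block, so the schedule is feasible.

*Step 3: Discarded jobs.* Consider one link and one frequency, with parameters $\xi$ and $z$. By (2), the link has a job on that frequency in a given block with probability at most $T\xi z$. Thus the expected number of jobs per block discarded for having $\xi<1/\lambda$ is at most $MT/\lambda$.

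Each remaining job needs a geometric number of attempts, with mean $1/\xi$ and second moment at most $2/\xi^2$. Let $W_m$ be the total number needed on frequency $m$ in a block. Different plants contribute independently, and each contributes at most two jobs. Hence

$$
\mathbb EW_m\le T\phi_m,\qquad \operatorname{Var}W_m\le4\lambda T.
$$

At most $(W_m-\Phi_m)^+$ jobs are unfinished. Since $T\ge\lambda^3$,

$$
\mathbb E(W_m-\Phi_m)^+\le2\sqrt{\lambda T}+\frac T\lambda\le\frac{3T}\lambda.
$$

Altogether, the expected number of discarded jobs per slot is at most $4M/\lambda$.

*Step 4: Cost of the light plants.* For a served plant, let $\theta$ be its latest release before slot $k$. Once $k>1/r_i$, the difference $k-\theta$ is uniform on $(0,1/r_i]$. Therefore

$$
\mathbb Eg_i(\lceil k-\theta\rceil)=\psi_i(r_i).
$$

If both jobs of that release finish and $k\ge\theta+3T$, then $\Delta_{i,k}\le k-\theta$. Such a release adds at most $3T\bar g_i$ to the comparison cost $g_i(\lceil k-\theta\rceil)$, summed over slots.

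If a job is discarded, the release adds at most $2Lh_i\bar g_i$, because the comparison cost reaches $\bar g_i$ within $2Lh_i$ slots. By (9) and (11), this is at most $2LGJ^*/M$ for every light plant.

An unserved plant costs at most $\bar g_i$. This equals $\psi_i(0)$ when $r_i=0$, and is at most $Tr_i\bar g_i$ when $r_i>1/T$.

Finally, $\sum_ir_i\le M$ and $\bar g_i\le GJ^*/(M\lambda^4H)$ for light plants. Their total excess cost per slot is thus at most

$$
3T\sum_{i\in\mathcal L}r_i\bar g_i+\frac{4M}\lambda\cdot\frac{2LGJ^*}M\le\frac{14LGJ^*}\lambda.
$$

Adding (15) and using $\lambda\ge L^2G$ completes the proof. ∎

### B. Controlling the True Cost

We run a given scheduler in *rounds*. Each round starts with one slot of that scheduler. Choose $U$ uniformly from $\{1,\dots,q\}$, and call round $j$ *marked* if $j\equiv U\pmod q$. A marked round ends with $X_j$ extra slots, during which the scheduler is suspended. Set $X_j=0$ for unmarked rounds and for $j\le0$.

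Let $\Theta=\mathbb Ee^{b'X}$, where $X$ is the sum of two independent geometric variables with success probability $\underline\xi$. The choice of $b'$ makes $\Theta$ finite.

**Lemma 3.** Suppose that, given $U$, the nonnegative integer variables $X_j$ are independent and $\mathbb E[e^{b'X_j}|U]\le\Theta$. Define

$$
C_{i,j}(t)=(1+X_j)f_i(t+X_{j-t}+\dots+X_j).
$$

If $q\ge4\Theta/(b'-b)$, then

$$
\mathbb EC_{i,j}(t)\le e^{c(1+a_it)/q}f_i(t)\qquad(t\ge1), \tag{16}
$$

$$
\mathbb EC_{i,j}(t)\le e^{c/q}f_i(2t)\qquad(t\ge q). \tag{17}
$$

*Proof.* Omit $i$, and put $Z=X_{j-t}+\dots+X_j$. With $x=(t+1)/q$, the number of indices congruent to $U$ in this sum is $\lfloor x\rfloor$ or $\lfloor x\rfloor+1$, and has mean $x$. Hence

$$
\mathbb Ee^{b'Z}\le\Theta^{\lfloor x\rfloor}\big(1+(x-\lfloor x\rfloor)\Theta\big)\le e^{2\Theta t/q}. \tag{18}
$$

We first bound $\mathbb Ef(t+Z)$ using only (18). Put $\beta=c_0(1/t+a)$. If $\beta\le b$, then (7) and Jensen's inequality give

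$$
\mathbb Ef(t+Z)\le f(t)(\mathbb Ee^{b'Z})^{\beta/b'}\le e^{c(1+at)/q}f(t).
$$

If $\beta>b$, then $t\le c_0(1+at)/b$. Since $Z$ is an integer, (6) implies $f(t+Z)\le f(t)[1+c(e^{bZ}-1)]$. The expectation is at most $e^{ct/q}f(t)$, which gives the same bound.

For $t\ge q$, splitting according to whether $Z\le t$ gives

$$
\mathbb Ef(t+Z)\le f(2t)+c_0f(t)e^{-(b'-b)t}\,\mathbb Ee^{b'Z}\le\big(1+c_0e^{-(b'-b)q/2}\big)f(2t)\le e^{c/q}f(2t).
$$

It remains to bound $\mathbb E[X_jf(t+Z)]$. Round $j$ is marked with probability $1/q$. Given this event, $Z'=Z-X_j$ is independent of $X_j$ and has at most $t/q$ nonzero terms, so it also satisfies the final bound in (18). By (6),

$$
\mathbb E[X_jf(t+Z)]\le\frac cq\,\mathbb E[f(t+Z')\mid j\text{ marked}].
$$

Applying the two preceding bounds to $Z'$ proves (16) and (17). ∎

We also use a standard fact from periodic scheduling [17]. If powers of two $n_i$ satisfy $\sum_i1/n_i\le1$, then there are pairwise disjoint residue classes, one modulo each $n_i$. They can be assigned greedily in increasing order of $n_i$.

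**Proposition 4.** There are constants $\kappa,c,L_0$ such that, for $L\ge L_0$, every scheduler $\pi$ can be converted into a scheduler $\hat\pi$ with

$$
J(\hat\pi)\le\Big(1+\frac cL\Big)J_g(\pi)+\frac{cJ^*}L. \tag{19}
$$

(a) In general, these constants may depend on $M$.

(b) They can be chosen independently of $M$ if all success probabilities are at least $\underline\xi$, $\mathcal I=\emptyset$, and $h_i\ge L^2$ for all $i$.

*Proof.* In both constructions, $\pi$ sees only the outcomes of its own slots. Let $v_{i,j}$ be the age computed from those outcomes, with time measured in rounds. This process has the law of the age under $\pi$ alone, and is independent of $U$ and the $X_j$. By (1), the true cost of plant $i$ during round $j$ is at most $C_{i,j}(v_{i,j})$. The first $K$ slots lie within the first $K$ rounds, so a bound on the average cost per round also bounds the average cost per slot.

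*(a)* Put $q=\lfloor L/(4\sigma M)\rfloor$. Set $\tilde P_i=h_i$ for $i\in\mathcal I$, and $\tilde P_i=Lh_i$ otherwise. By (8) and (12), $\sum_iq/\tilde P_i\le1/2$. Choose $P_i\in(\tilde P_i/2,\tilde P_i]$ so that $P_i/q$ is a power of two. Then $P_i\ge q$ and $\sum_iq/P_i\le1$.

We can therefore assign the marked rounds so that plant $i$ owns one in every $P_i$ consecutive rounds. The extra slots of a marked round perform one complete refresh of its owner, if it has one. Lemma 3 applies once $L_0$ is large enough.

Either $j\le P_i$, or plant $i$ was refreshed in one of the rounds $j-P_i,\dots,j-1$. Its cost in round $j$ is therefore also at most $C_{i,j}(P_i)$. Given $v_{i,j}=v$, Lemma 3 bounds its expected cost by

$$
e^{c/q}\min\big\{e^{ca_iv/q}f_i(v),\ f_i(2P_i)\big\}.
$$

By (8), a constant $\kappa$ depending on $M$ satisfies $ca_i/q\le\kappa/(Lh_i)$. For $i\notin\mathcal I$, the bound is then at most $(1+c/L)g_i(v)$.

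For $i\in\mathcal I$, we have $h_i>1$. The bound is at most $cf_i(2h_i)\le cJ^*/(Mh_i)$, by (7)–(9). By (12), these terms sum to at most $cJ^*/L$. This proves (19).

*(b)* Put $q=\lfloor\underline\xi L/(64\sigma)\rfloor$, and give every marked round exactly one extra slot. Using (8), divide the plants greedily into $M$ groups, each with $\sum1/h_i\le\sigma+1$. Let $n_i$ be the power of two in $[(\sigma+1)h_i,2(\sigma+1)h_i)$.

Each group has a periodic sequence of refreshes in which any $n_i$ consecutive entries include plant $i$. During the extra slots, frequency $m$ works through the sequence of group $m$. An unfinished refresh resumes in the next extra slot.

If the $t$ slots preceding $k$ contain $2n_i+1$ successes of this sequence, then $\Delta_{i,k}\le t$. For $Lh_i\le t<k$, the number of such successes dominates a binomial variable of mean at least

$$
\frac{\underline\xi t}{4q}\ge\frac{16\sigma t}L\ge2(2n_i+1).
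$$

The Chernoff bound gives $\mathbb P[\Delta_{i,k}>t]\le e^{-t/L}$. For $t\ge k$ this probability is zero. Using (7), (8) and $h_i\ge L^2$, we obtain for large $L_0$

$$
\mathbb E\big[f_i(\Delta_{i,k})\mathbf 1\{\Delta_{i,k}>2Lh_i\}\big]\le f_i(h_i)\sum_{t\ge2Lh_i}e^{c(t+1)/h_i-t/L}\le\frac{f_i(h_i)}L.
$$

By (9), these terms total at most $cJ^*/L$.

The rest of the cost is at most $\min\{f_i(\Delta_{i,k}),\bar g_i\}$ per slot. Given $v_{i,j}=v$, its expectation over round $j$ is at most

$$
\min\{\mathbb EC_{i,j}(v),(1+1/q)\bar g_i\}\le(1+c/L)g_i(v).
$$

Here we used (16) and chose $\kappa$ as in part (a). Since $q$ no longer involves $M$, neither does any constant. ∎

**Remark 2.** Because $J_g(\pi)\le\sum_i\bar g_i$, construction (a) has finite cost whatever scheduler it is applied to. Under Assumption 1 and with the control law of Proposition 1, it makes any learned scheduler mean-square stabilizing.

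### C. The Approximation Scheme

**Algorithm 1.**

1. Compute the time scales $h_i$ of Lemma 2, and set $R=\lceil c/\varepsilon\rceil$ for a sufficiently large $c$.
2. For each $L\in\{2^R,\dots,2^{2R-1}\}$, form the plant classes and solve (13).
3. Keep the solution with the least value $V=V_L$, and construct $\pi_L$ as in Proposition 3.
4. Convert $\pi_L$ into $\hat\pi$ by Proposition 4, and use the estimator and controller of Proposition 1.

*Proof of Theorem 1.* Use Proposition 4(a), and allow the constants to depend on $M$. Since $L\ge2^R\ge R$, Propositions 2–4 give

$$
J^*\le J(\hat\pi)\le V+\frac{cJ^*}R,\qquad V\le\Big(1+\frac cR\Big)J^*.
$$

Both accuracy claims follow from the choice of $R$.

The numbers $L$, $\lambda$ and $H$ are bounded independently of $N$. There are at most $2^{4\sigma MLH^2}$ records and $(2\sigma MH+1)^M$ heavy allocations. Since $h_i\le N$, the light plants add $O(LN^2+MN)$ variables and constraints. The periods used for the refreshes are at most $LN$. The stated complexity bounds follow. ∎

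*Proof of Theorem 2.* Use the constants of Proposition 4(b), so that $R$ is independent of $M$. Let $h$ be an integer larger than $\lambda^4$ for every $L$ considered by the algorithm.

The threshold $\zeta$ in Lemma 2 is at least $\sum_jf_j(1)/M$. Thus (5) and (6) give

$$
hf_i(h)\le c_0he^{bh}\delta\zeta.
$$

Condition (5) also gives $N\ge M/\delta$ and $1/a_i\ge1/\delta$. For sufficiently small $\delta$, every plant therefore has $h_i\ge h$.

It follows that $H=1$, all plants are light, and $h_i\ge L^2$. Proposition 4(b) applies, and the preceding accuracy argument holds with constants independent of $M$. Each LP has $O(LN^2+MN)=O(LN^2)$ variables and constraints. ∎

**Corollary 1 (One-hop systems).** Suppose only uplinks are scheduled, and the age is the time since the latest uplink success in an earlier slot. Theorems 1 and 2 hold for the remote estimation costs $f_i(t)=\operatorname{Tr}\mathbf\Sigma_i(t)$, under the same assumptions. They also hold for the weighted age costs $f_i(t)=w_it$ with arbitrary $w_i>0$. In that case $a_i=0$, and Assumption 1 reduces to each link having a frequency with success probability at least $\underline\xi$.

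*Proof.* Sections IV and V use the costs only through Lemma 1. Its proof applies to the estimation cost with $\mathbf\Gamma_i=\mathbf I$, and the linear cost satisfies (6) and (7) directly. Delete the downlink variables and constraints from (13), the downlink jobs from Proposition 3, and the downlink part of each refresh. All the estimates remain valid. ∎

For $M=1$ and success probabilities bounded below by a constant, Corollary 1 improves the factor two of [9] for weighted age minimization, without throughput constraints, to $1+\varepsilon$.

**Remark 3.** The proof gives $L=2^{O(1/\varepsilon)}$ and $H=e^{O(L^2)}$, so $F$ in Theorem 1 is triply exponential in $1/\varepsilon$. Algorithm 1 is a complexity result, and we make no claim about its performance at practical parameter values. It does show which structure suffices: an MDP for a bounded number of plants, a timetable with retransmissions for the light plants, and occasional refreshes.

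## VI. Conclusions

Under bounded dimension, conditioning and load, and a uniform stability margin, the joint design of a distributed WNCS has a polynomial-time approximation scheme for every fixed number of frequencies. With an unrestricted number of spatially diverse frequencies, the optimal cost is NP-hard to approximate within some constant factor. The guarantee returns when all frequencies meet the margin and every plant is small in the sense of (5).

Open problems include reducing the dependence on $\varepsilon$, removing the load bound, replacing the uniform margin by a separate margin for each plant, and treating Markov fading.
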